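# A Short Proof of Neuro-adaptive Cooperative Tracking with Prescribed Performance under the Hashim–El-Ferik–Lewis Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Hashim, El-Ferik and Lewis for neuro-adaptive tracking of higher-order nonlinear multi-agent systems. Two or more followers communicate over a strongly connected digraph and track a bounded leader. The activation functions are bounded, and the unknown dynamics are either globally Lipschitz or approximated with bounded error. The controller, the tuning law and the gain condition are unchanged. That condition depends on the state and, as in the original argument, is imposed along the solution. It is shown to keep the errors a fixed distance from the performance boundaries. Taylor's formula then yields global existence and uniform ultimate boundedness, without a Lyapunov function. A separate argument shows that every sufficiently large gain meets the condition on a given bounded set of transformed initial data. Single-input and multi-input agents are treated together.

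## I. Introduction

In cooperative tracking, a group of agents has to follow a leader that only some of them can observe. For agents with unknown dynamics on a directed graph, neuro-adaptive protocols were developed by Das and Lewis (2010) in the first-order case and by Zhang and Lewis (2012) for higher orders. Their analysis rests on a quadratic Lyapunov function adapted to the graph. Such functions require care, and Zhang, Li, Qu and Lewis (2015) pointed out a flaw in some published constructions.

Prescribed performance control (Bechlioulis & Rovithakis, 2008) also confines the error to a shrinking envelope. El-Ferik, Hashim and Lewis (2018) combined it with neural adaptation for first-order networks. Hashim, El-Ferik and Lewis (2019), cited below as HEL, treated higher-order agents. Their Theorem 1 asserts uniform ultimate boundedness and synchronization under an inequality on the control gain. Its proof uses a three-term Lyapunov function, trace computations and Sylvester's criterion. Hashim (2019) follows the same route with a different estimator. The designs of Bechlioulis and Rovithakis (2017) and Gkesoulis et al. (2026) need no approximator, but they concern other control laws and do not give this theorem.

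The present proof rests on two observations. First, the gain inequality of HEL itself bounds the slope of the error transformation. Second, once this slope is bounded, all terms driving the $n$th derivative of the error scale like derivatives of order at most $n-1$. A bounded function cannot have large derivatives under such an equation.

The second principle is classical. It underlies the Bernstein growth condition (see Lepin & Myshkis, 2000) and the Esclangon–Landau theorem (see Günzler, 1999). The contribution here is its application to the adaptive closed loop of HEL. Estimating first on a maximal interval of existence is standard in prescribed performance control (Bechlioulis & Rovithakis, 2017).

The first observation shows that the gain inequality, imposed along a solution, is a strong hypothesis. It is therefore also proved that a sufficiently large gain, chosen in advance for bounded transformed initial data, satisfies it. This supplement is not needed for the proof of the theorem.

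Section II fixes notation, and Section III describes the agents and the error transformation. Section IV contains the controller, the theorem, its proof and the choice of gain. Section V compares the two arguments on an example, and Section VI concludes.

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. The extreme singular values are $\bar\sigma(\cdot)$ and $\underline\sigma(\cdot)$, the vector of ones is $\mathbf 1$, and $y^{(j)}$ is the $j$th time derivative of $y$. Relations involving the highest derivative of a signal hold almost everywhere. Equation numbers of HEL refer to its arXiv version.

One standard fact about differential equations is used (Hartman, 1964, Chapter II). A vector field that is continuous on an open set of times and states has a maximal solution through each point. If such a solution ends in finite time, it leaves every compact subset of that set.

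### B. Graph theory

There are $N\ge2$ followers on a fixed, strongly connected digraph with adjacency matrix $A=[a_{ij}]$, where $a_{ij}\ge0$ and $a_{ii}=0$. In particular, $A\neq0$. Put $d_i=\sum_ja_{ij}$, $D=\operatorname{diag}\{d_i\}$ and $L=D-A$. The links from the leader have weights $b_i\ge0$, and $B=\operatorname{diag}\{b_i\}\ne0$.

It is well known (Qu, 2009) that $L+B$ is invertible and that

$$q=(L+B)^{-1}\mathbf 1$$

has positive entries. To see this, suppose that $(L+B)v\ge0$ entrywise and that $v$ has a negative minimum at node $i$. Then $\sum_ja_{ij}(v_i-v_j)+b_iv_i\ge0$ forces $b_i=0$ and $v_j=v_i$ at all neighbors. Strong connectivity gives $B=0$, a contradiction. Hence $v\ge0$. Applying this to $\pm v$ in the kernel proves invertibility. It also gives $q\ge0$, and then $(d_i+b_i)q_i=1+\sum_ja_{ij}q_j>0$.

The controller and its gain condition use

$$m_i=1/q_i,\qquad \mathcal M=\operatorname{diag}\{m_i\},\qquad \mathcal Q=\mathcal M(L+B)+(L+B)^\top\mathcal M .$$

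The gain condition divides by $\underline\sigma(\mathcal Q)$ and so presupposes $\underline\sigma(\mathcal Q)>0$. Positive definiteness of $\mathcal Q$ is not used.

## III. Problem Formulation

The followers have order $n\ge2$, written $M_p$ in HEL:

$$\dot x_i^m=x_i^{m+1}\quad(1\le m<n),\qquad \dot x_i^n=f_i(x_i)+G_iu_i. \tag{1}$$

Here $x_i^m,u_i\in\mathbb R^P$, the matrix $G_i$ is known and invertible, and $f_i$ is unknown and locally Lipschitz. The leader obeys

$$\dot x_0^m=x_0^{m+1}\quad(1\le m<n),\qquad \dot x_0^n=f_0(t,x_0), \tag{2}$$

with $f_0$ piecewise continuous in $t$ and locally Lipschitz in $x_0$.

Dropping the node index means stacking over the followers, and $\underline x_0^m$ and $\underline f_0$ consist of $N$ copies of $x_0^m$ and $f_0$. The neighborhood errors are

$$e_i=\sum_ja_{ij}(x_i^1-x_j^1)+b_i(x_i^1-x_0^1).$$

With the invertible matrix $H=(L+B)\otimes\mathbb I_P$, they satisfy

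$$e^{(m-1)}=H(x^m-\underline x_0^m)\quad(1\le m\le n),\qquad e^{(n)}=H(f+Gu-\underline f_0), \tag{3}$$

where $G=\operatorname{diag}\{G_i\}$.

### A. Prescribed performance

Each component $e_i^p$, $1\le p\le P$, is assigned a function

$$\rho_i^p(t)=(\rho_{i,0}^p-\rho_{i,\infty}^p)\exp(-\ell_i^pt)+\rho_{i,\infty}^p,$$

with $\rho_{i,0}^p\ge\rho_{i,\infty}^p>0$ and $\ell_i^p>0$. This function and each of its derivatives are bounded for $t\ge0$. The performance requirement is

$$-\underline\delta_i^p\rho_i^p(t)<e_i^p(t)<\bar\delta_i^p\rho_i^p(t), \tag{4}$$

where $\underline\delta_i^p,\bar\delta_i^p\ge0$ are constants with positive sum. The pairs $(\delta,1)$ and $(1,\delta)$ give the two envelopes of HEL. Let $\delta_M$ be the largest of all these constants.

Suppress the indices $i,p$ and denote the distances to the two boundaries by

$$\psi_-=e+\underline\delta\rho,\qquad \psi_+=\bar\delta\rho-e .$$

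The transformed error and its slope, given explicitly in (18)–(20) of HEL, are

$$\varepsilon=\frac12\left(\ln\psi_--\ln\psi_+\right),\qquad r=\frac{\partial\varepsilon}{\partial e}=\frac12\left(\frac1{\psi_-}+\frac1{\psi_+}\right). \tag{5}$$

Set $\Omega_i=\operatorname{diag}\{r_i^1,\dots,r_i^P\}$ and $R=\operatorname{diag}\{\Omega_i\}$. The metric error is

$$\mathbf E=\varepsilon^{(n-1)}+\lambda_{n-1}\varepsilon^{(n-2)}+\dots+\lambda_1\varepsilon . \tag{6}$$

The vector $\bar\lambda=[\lambda_1,\dots,\lambda_{n-1}]^\top$ is chosen so that the companion matrix $\Lambda$ of $z^{n-1}+\lambda_{n-1}z^{n-2}+\dots+\lambda_1$ is Hurwitz. For a fixed $\beta>0$, let $M$ solve $\Lambda^\top M+M\Lambda=-\beta\mathbb I$.

**Definition 1.** The leader trajectory is *cooperatively uniformly ultimately bounded* (UUB) for a family of closed-loop solutions if these exist for all $t\ge t_0$ and there is a common bound $B_0$ such that

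$$\|x^m(t)-\underline x_0^m(t)\|\le B_0\qquad(1\le m\le n,\ \ t\ge t_0+T).$$

The time $T$ may depend on a bound for the initial data, but not on $t_0$.

## IV. Neural Approximation and Stability of the Distributed Control

### A. Neural approximation

Write $f_i(x_i)=W_i^\top\phi_i(x_i)+\alpha_i$, with constant ideal weights $W_i$, continuous activation functions $\phi_i$ and residual $\alpha_i$. Node $i$ maintains an estimate $\hat W_i$. Put $W=\operatorname{diag}\{W_i\}$, $\hat W=\operatorname{diag}\{\hat W_i\}$ and $\tilde W=W-\hat W$.

**Assumption 1.** For fixed positive constants:

1. $\|W\|\le W_M$ and $\|\phi\|\le\phi_M$.
2. $\|x_0(t)\|\le X_0$ and $\|\underline f_0(t,x_0(t))\|\le F_M$ for $t\ge0$.
3. Either the $f_i$ are globally Lipschitz, or $\|\alpha\|\le\alpha_M$ along the solutions considered.

Items 1 and 2 form Assumption 1 of HEL. That paper also takes the $f_i$ to be Lipschitz and uses $\alpha_M$ in its proof. Either alternative in item 3 suffices here, because each bounds $\|f(x)\|$ by a constant multiple of $1+\|x\|$.

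### B. Control law and stability theorem

The following elementary form of the Landau–Kolmogorov inequality is the only lemma needed.

**Lemma 1.** *Let $J$ be a compact interval of length at least $2h>0$. Let $y$ be a vector function on $J$ with $y^{(n-1)}$ absolutely continuous. Suppose that $\|y\|\le Y$ and $\|y^{(n)}\|\le\mu$ on $J$, where $\mu\ge1$. Then*

$$\|y^{(j)}\|\le C\mu^{j/n}\quad\text{on }J,\qquad 1\le j<n,$$

*where $C$ depends only on $n$, $h$ and $Y$.*

**Proof.** Given $t\in J$, choose $\tau=\pm h\mu^{-1/n}$ so that $t+\tau\in J$. By Taylor's formula, the polynomial

$$\theta\mapsto\sum_{j=0}^{n-1}\frac{\tau^jy^{(j)}(t)}{j!}\,\theta^j$$

has norm at most $Y+\mu|\tau|^n=Y+h^n$ on $[0,1]$. Its coefficients are fixed linear combinations of its values at $1/n,2/n,\dots,1$. Hence $|\tau|^j\|y^{(j)}(t)\|$ is bounded in terms of $n$, $h$ and $Y$. ∎

The control and tuning laws of HEL are

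$$u_i=G_i^{-1}\Big(-c\,\mathbf E_i-\hat W_i^\top\phi_i-(d_i+b_i)^{-1}\Omega_i^{-1}\sum_{j=1}^{n-1}\lambda_j\varepsilon_i^{(j)}\Big), \tag{7}$$

$$\dot{\hat W}_i=\Pi_im_i(d_i+b_i)\,\phi_i\mathbf E_i^\top\Omega_i-k\Pi_i\hat W_i, \tag{8}$$

with scalar gains $c,k,\Pi_i>0$. The closed-loop vector field is continuous in $(t,x,\hat W)$ on the open set defined by (4). The gain condition, (42) in HEL, is

$$c>\frac1{\underline\sigma(\mathcal Q)\,\underline\sigma(R)}\left(\frac{\gamma^2}k+\frac2\beta g^2+\nu\right), \tag{9}$$

where

$$\gamma=-\tfrac12\phi_M\bar\sigma(\mathcal M)\bar\sigma(R)\bar\sigma(A),\qquad \nu=\frac{\bar\sigma(\mathcal M)\bar\sigma(A)}{\underline\sigma(D+B)}\|\bar\lambda\|,\qquad g=-\tfrac12\big(\bar\sigma(M)+\nu\|\Lambda\|\big).$$

The factor $\phi_M$ is printed as $\Phi$ in the statement in HEL; its meaning is fixed by the estimates from which $\gamma$ is obtained there.

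**Remark 1.** The matrix $R$ depends on $t$ and $e(t)$. HEL use (9) at every instant, to make a quadratic form in their bound on the Lyapunov derivative definite. Accordingly, (9) is required here along the solution, for as long as it exists. If the singular values of $R$ in (9) are instead read as uniform lower and upper bounds, this requirement holds as well. Nothing is claimed when (9) is known only at the initial time.

**Theorem 1.** *Consider (1) and (2) on the graph of Section II, under Assumption 1 and the laws (7) and (8). Put $\kappa=k\min_i\Pi_i$. Every maximal solution that starts inside (4) at a time $t_0\ge0$, and along which (9) holds, exists for all $t\ge t_0$. It satisfies (4) at all these times, so that*

$$\|x^1(t)-\underline x_0^1(t)\|\le\frac{\delta_M\|\rho(t)\|}{\underline\sigma(L+B)}. \tag{10}$$

*Moreover, with a constant $C$ independent of $t_0$ and of the solution,*

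$$\sum_{m=1}^n\Big(\|x^m-\underline x_0^m\|+\|\varepsilon^{(m-1)}\|\Big)+\|\tilde W\|+\|u\|\le C\Big(1+\|\hat W(t_0)\|\exp\big(-\tfrac\kappa2(t-t_0)\big)\Big). \tag{11}$$

*In particular, the leader trajectory is cooperatively UUB for these solutions.*

**Proof.** Let $[t_0,t_{\max})$ be the interval of existence, and put $w=\|\hat W\|$. The letter $C$ denotes constants, at least 1, that depend only on the system, the design parameters and Assumption 1.

*Step 1: distance to the boundary.* Since $\nu\ge0$, condition (9) implies $c\,\underline\sigma(\mathcal Q)\bar\sigma(R)>\gamma^2/k$. The right side is quadratic in $\bar\sigma(R)$, so

$$\bar\sigma(R)<\bar r:=\frac{4kc\,\underline\sigma(\mathcal Q)}{\phi_M^2\,\bar\sigma(\mathcal M)^2\,\bar\sigma(A)^2}.$$

By (5) and the identity $\psi_-+\psi_+=(\underline\delta+\bar\delta)\rho$, every component satisfies

$$\frac1{2\bar r}\le\psi_\pm\le C. \tag{12}$$

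Thus $e$, $\varepsilon$, $R$ and $R^{-1}$ are bounded by $C$.

*Step 2: growth of the closed loop.* Define

$$S(t)=\max\left\{1,\ \|\dot e(t)\|,\ \dots,\ \|e^{(n-1)}(t)\|^{1/(n-1)}\right\},$$

in which the $j$th derivative carries the exponent $1/j$. Then $|\psi_\pm^{(j)}|\le CS^j$ for $1\le j<n$. By induction, $(\ln\psi)^{(j)}$ is a fixed linear combination of products

$$\frac{\psi^{(j_1)}}\psi\cdots\frac{\psi^{(j_l)}}\psi,\qquad j_1+\dots+j_l=j.$$

Hence (12) gives $\|\varepsilon^{(j)}\|\le CS^j$ for $0\le j<n$. By (3), (6) and Assumption 1, the norms of $x$, $f(x)$ and $\mathbf E$ are at most $CS^{n-1}$. Now (7) and (3) give

$$\|u\|+\|e^{(n)}\|\le C\left(S^{n-1}+w\right). \tag{13}$$

Variation of constants in (8) gives, for $t_0\le t_1\le t<t_{\max}$,

$$w(t)\le\exp\big(-\kappa(t-t_1)\big)\,w(t_1)+C\max_{[t_1,t]}S^{n-1}. \tag{14}$$

*Step 3: interpolation.* Let $J=[t_1,t_2]\subset[t_0,t_{\max})$ have length at least $2h$, and let $s=\max_JS$. By (13) and (14),

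$$\|e^{(n)}\|\le\mu:=C\left(s^{n-1}+w(t_1)\right)\quad\text{on }J.$$

Since $\|e\|\le C$, Lemma 1 bounds $s^n$ by a multiple of $\mu$:

$$s^n\le C_h\left(s^{n-1}+w(t_1)\right),$$

where $C_h$ may also depend on $h$. Thus either $s\le2C_h$ or $s^n\le2C_hw(t_1)$. Neither bound involves $t_2$.

Take $t_1=t_0$, fix $h>0$ with $t_0+2h<t_{\max}$, and let $t_2\uparrow t_{\max}$. Then $S$ is bounded on $[t_0,t_{\max})$, and so are $x$ and $\hat W$. If $t_{\max}$ were finite, these bounds and (12) would confine the solution to a compact subset of its domain. Therefore $t_{\max}=\infty$. This proves (4) for all $t\ge t_0$, and (10) follows from (3).

One may now take $h=1$ and any $t_1$, obtaining

$$S(t)^n\le C\big(1+w(t_1)\big)\qquad(t\ge t_1\ge t_0). \tag{15}$$

*Step 4: the ultimate bound.* Let $T=(\ln4)/\kappa$. Substituting (15) in (14) and using $1-1/n<1$ gives

$$w(t_1+T)\le\tfrac14w(t_1)+C\big(1+w(t_1)\big)^{1-1/n}\le\tfrac12w(t_1)+C' ,$$

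with another constant $C'$ of the same kind. Hence $w(t_0+jT)\le2^{-j}w(t_0)+2C'$ for all integers $j\ge0$.

Given $t\ge t_0$, take $j=\lfloor(t-t_0)/T\rfloor$ and $t_1=t_0+jT$. By Step 2, (14) and (15), the left side of (11) is at most $C(1+w(t_1))$. Since $2^{-j}\le2\exp(-\kappa(t-t_0)/2)$, this proves (11). Finally, the right side of (11) is at most $2C$ once $t-t_0\ge(2/\kappa)\ln(1+w(t_0))$. ∎

### C. Choice of the gain

The next result turns (9) into a condition that can be met before the system is run. It uses a box with sides proportional to $q$. Such boxes are a familiar tool for positive systems; see Feyzmahdavian, Besselink and Johansson (2016).

**Proposition 1.** *Consider the same closed loop under items 1 and 2 of Assumption 1. For every $K>0$ there is a number $c^*(K)$, independent of $t_0$, with the following property. If $c>c^*(K)$, then (9) and item 3 of Assumption 1 hold along every maximal solution that starts inside (4) with*

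$$\|\hat W(t_0)\|\le K,\qquad\|\varepsilon^{(j)}(t_0)\|\le K\quad(0\le j<n). \tag{16}$$

*Consequently, Theorem 1 applies to all these solutions.*

**Proof.** Choose $\eta=\eta(K)$ so that (16) implies $|\mathbf E_i^p(t_0)|<\eta q_i$ for all $i,p$. Consider any interval $[t_0,t_1]$ on which

$$|\mathbf E_i^p|\le\eta q_i\qquad\text{for all }i,p. \tag{17}$$

In this proof, "bounded" means bounded on that interval by a constant independent of $c$, $t_0$, $t_1$ and the solution.

Equation (6) is a stable linear equation for $\varepsilon$ with bounded input and initial data. Thus $\varepsilon,\dots,\varepsilon^{(n-1)}$ are bounded. Inverting (5) gives

$$\psi_\pm=\frac{(\underline\delta+\bar\delta)\rho}{1+\exp(\pm2\varepsilon)}.$$

It follows that $1/\psi_\pm$, $R$, $R^{-1}$ and $e,\dots,e^{(n-1)}$ are bounded. So are $x$, $f(x)$ and $\alpha$, and, by (8), $\hat W$.

The difference $\varepsilon^{(n)}-Re^{(n)}$ is also bounded, being a polynomial in $1/\psi_\pm$, the derivatives of $\rho$, and $\dot e,\dots,e^{(n-1)}$. Differentiating (6) and using (3) and (7) therefore yields

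$$\dot{\mathbf E}=R\,(-cH\mathbf E+\xi),\qquad\|\xi\|\le C_K,$$

with $C_K$ independent of $c$.

Let $c>2C_K/\eta$, and suppose that equality first occurs in (17) at time $t_1$. Assume $\mathbf E_i^p(t_1)=\eta q_i$; the negative case is symmetric. At that time,

$$(H\mathbf E)_i^p\ge\eta\Big((d_i+b_i)q_i-\sum_ja_{ij}q_j\Big)=\eta .$$

On a short interval ending at $t_1$, it follows that $(H\mathbf E)_i^p\ge\eta/2$ and hence $\dot{\mathbf E}_i^p<0$. Then $\mathbf E_i^p>\eta q_i$ just before $t_1$, a contradiction.

Thus (17) holds throughout the interval of existence, and $\alpha$, $R$ and $R^{-1}$ are bounded there independently of $c$. The right side of (9) is therefore at most some $C_K'$ independent of $c$. Take $c^*(K)=\max\{2C_K/\eta,\ C_K'\}$. ∎

**Remark 2.** For a given $t_0$, every compact set of initial states and weights inside (4) satisfies (16) for some $K$. If all $\underline\delta_i^p$ and $\bar\delta_i^p$ are positive, a sufficiently small closed ball of initial disagreements, with bounded initial weights, satisfies (16) with one $K$ for all $t_0$. This supplies the compact set in Definition 2 of HEL.

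## V. Example

The following computation shows why the Lyapunov argument was replaced rather than shortened. Take two scalar followers with $a_{12}=a_{21}=b_1=b_2=1$. Then

$$L+B=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad\mathcal M=\mathbb I,\qquad\mathcal Q=2(L+B)>0 .$$

Let $\underline\delta=\bar\delta=1$ and $\rho(0)=1$ at both nodes, so that $r_i=1/(1-e_i^2)$ at $t=0$. Choose $e_1=0$ and $e_2^2=19/20$, and choose $e^{(n-1)}(0)$ so that $\mathbf E=[4,1]^\top$. Then $R=\operatorname{diag}\{1,20\}$ and

$$\mathbf E^\top\mathcal MR(L+B)\mathbf E=28-40=-12 .$$

In passing from their (51) to (54), HEL bound this expression below by the positive quantity $\underline\sigma(R)\underline\sigma(\mathcal Q)\|\mathbf E\|^2$. That estimate fails at this state. Nevertheless, under Assumption 1, Proposition 1 and Theorem 1 cover the solutions starting there for all sufficiently large $c$.

HEL also treat the chain-rule remainder $\Delta=\varepsilon^{(n)}-Re^{(n)}$ as a bounded disturbance. It depends on the state, and already for $n=2$ it contains $(\partial r/\partial e)\dot e^2$. The proof of Theorem 1 never differentiates $\mathbf E$, so this remainder does not arise. The explicit radius computed inside the proof in HEL depends on both of these steps. It is not part of their theorem's statement and is not asserted here.

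## VI. Conclusion

The stability theorem of Hashim, El-Ferik and Lewis has been proved for their controller and their gain condition, imposed along the solution. The condition keeps the error away from the performance boundaries. One interpolation inequality then bounds its derivatives, and the leakage in the tuning law gives a common ultimate bound. For bounded transformed initial data, every sufficiently large gain meets the condition. The behavior of solutions along which the condition fails is not addressed.

## References

Bechlioulis, C. P., & Rovithakis, G. A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Transactions on Automatic Control, 53*(9), 2090–2099.

Bechlioulis, C. P., & Rovithakis, G. A. (2017). Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance. *IEEE Transactions on Automatic Control, 62*(1), 123–134.

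Das, A., & Lewis, F. L. (2010). Distributed adaptive control for synchronization of unknown nonlinear networked systems. *Automatica, 46*(12), 2014–2021.

El-Ferik, S., Hashim, H. A., & Lewis, F. L. (2018). Neuro-adaptive distributed control with prescribed performance for the synchronization of unknown nonlinear networked systems. arXiv:1802.07253.

Feyzmahdavian, H. R., Besselink, B., & Johansson, M. (2016). Stability analysis of monotone systems via max-separable Lyapunov functions. arXiv:1607.07966.

Gkesoulis, A. K., Psillakis, H. E., Karras, G. C., & Bechlioulis, C. P. (2026). Prescribed performance leader-following consensus with event-based broadcasting. arXiv:2608.04743.

Günzler, H. (1999). Landau-type inequalities and $L^p$-bounded solutions of neutral delay systems. *Journal of Inequalities and Applications, 4*, 345–373.

Hartman, P. (1964). *Ordinary differential equations.* Wiley.

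Hashim, H. A. (2019). Distributed adaptive consensus control of high order unknown nonlinear networked systems with guaranteed performance. arXiv:1904.11588.

Hashim, H. A., El-Ferik, S., & Lewis, F. L. (2019). Neuro-adaptive cooperative tracking control with prescribed performance of unknown higher-order nonlinear multi-agent systems. *International Journal of Control, 92*(2), 445–460. arXiv:1807.01165.

Lepin, A. Ja., & Myshkis, A. D. (2000). Extension of the Bernstein condition to systems of ordinary differential equations of general form. *Zeitschrift für Analysis und ihre Anwendungen, 19*(1), 279–284.

Qu, Z. (2009). *Cooperative control of dynamical systems: Applications to autonomous vehicles.* Springer.

Zhang, H., & Lewis, F. L. (2012). Adaptive cooperative tracking control of higher-order nonlinear systems with unknown dynamics. *Automatica, 48*(7), 1432–1439.

Zhang, H., Li, Z., Qu, Z., & Lewis, F. L. (2015). On constructing Lyapunov functions for multi-agent systems. *Automatica, 58*, 39–42.
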